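# When Do Binary or Nonnegative Data Make Cosine Search Easier? Two Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Shrivastava and Li showed that MinHash can beat SimHash for cosine similarity on binary data, and they observed an advantage on nonnegative real data too. For arbitrary vectors, the optimal hashing exponent at thresholds $S_0$ and $cS_0$ is now known to be $\rho_0=\frac{1-S_0}{1+S_0-2cS_0}$. We determine exactly when binary or nonnegative inputs allow a smaller exponent. Our model is data-dependent, asymmetric Locality Sensitive Hashing (LSH), with fixed thresholds and unbounded dimension.

If the data are binary or nonnegative and the queries are arbitrary, $\rho_0$ can be beaten **if and only if $c<1/2$**. If the queries are also binary or nonnegative, it can be beaten **if and only if $cS_0<1/2$**. Below each threshold we give a data structure with an explicit exponent smaller than $\rho_0$, and a hashing lower bound within a factor of 2 of it. When both sides are restricted, $S_0$ is fixed and $c\to0$, the MinHash exponent of Shrivastava and Li is optimal up to a factor $1+o(1)$.

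The hard instances come from a sharp hypercontractive inequality, with equal exponents, for two positively correlated bits of arbitrary biases.

## 1 Introduction

Many search systems store vectors that have no negative entries. Word indicators, tf-idf weights and pixel intensities are examples. Queries often have the same form, although relevance feedback or a learned scoring model can give them negative weights.

**Locality sensitive hashing (LSH)** [2] answers approximate near neighbor queries on $n$ points in time about $n^\rho$. Shrivastava and Li [1] proved that **MinHash** [3] is an LSH for cosine similarity on binary vectors, and that its exponent is often below that of **SimHash** [4]. Their last experiment found an advantage even when the true vectors were real and nonnegative.

SimHash has since been superseded. Andoni and Razenshteyn [5] obtained the exponent $\rho_0$ for arbitrary vectors, and this is optimal for hashing [6]. The question behind [1] therefore becomes: *when does any hashing method gain from binary or nonnegative inputs?*

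Earlier work answers parts of this question when both sides are binary. Christiani and Pagh [7] beat $\rho_0$ for sets of equal size at small thresholds. Ahle and Knudsen [8] gave supermajority filters for general set sizes, with lower bounds for random instances. They listed data-dependent hashing and sparse non-binary data as open problems. Dubiner [9] and McCauley, Mikkelsen and Pagh [10] treated random data with independent coordinates. We know of no earlier method that beats $\rho_0$ for queries of arbitrary sign, or throughout the range $cS_0<1/2$ for nonnegative vectors.

**Our contribution**: We locate the boundary exactly. The table shows when $\rho_0$ can be beaten.

| | Arbitrary queries | Binary or nonnegative queries |
|---|---|---|
| Arbitrary data | never [5, 6] | iff $c<1/2$ |
| Binary or nonnegative data | iff $c<1/2$ | iff $cS_0<1/2$ |

The lower bounds hold for binary vectors, and the algorithms work for all nonnegative vectors. In particular, for $c\ge1/2$ we construct binary data of density $cS_0\le 1/2$, however small, that are as hard as arbitrary vectors once queries may have negative entries. We also show that the worst case MinHash exponent of [1] cannot be improved by a constant factor as $c\to0$, even with data-dependent and asymmetric hashing.

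Both thresholds come from one inequality, which we present first.

## 2 Correlation Versus Hypercontractivity

Logarithms are natural. A pair $(X,Y)$ of finitely valued random variables is **$(\alpha,\beta)$-hypercontractive**, for $\alpha,\beta\in[0,1]$, if

$$E\,f(X)^\alpha g(Y)^\beta\le (Ef(X))^\alpha\,(Eg(Y))^\beta\qquad\text{for all }f,g\ge0. \tag{1}$$

We use four standard facts.

- Property (1) survives applying a function to $X$ or to $Y$.
- It passes to independent products, by applying it one coordinate at a time.
- The valid pairs $(\alpha,\beta)$ include $(1,0)$ and $(0,1)$, and they form a convex set by Hölder's inequality.
- For $\alpha,\beta>0$, expanding (1) to second order around $f=g=1$ gives

$$\operatorname{Cov}(X,Y)^2\le\frac{(1-\alpha)(1-\beta)}{\alpha\beta}\operatorname{Var}X\operatorname{Var}Y. \tag{2}$$

Call the pair **$r$-balanced** if (1) holds with $\alpha=\beta=(1+r)/2$. Define the continuous functions

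$$\phi_r(t)=\begin{cases}\dfrac{1-r}{1+r},&t\le1,\\[2mm] \dfrac{t-t^r}{t^{1+r}-1},&t>1,\end{cases}\qquad \theta(\sigma,t)=\begin{cases}\dfrac{1-\sigma}{1+\sigma},&t\le1,\\[2mm] \dfrac{\log\frac{t+\sigma}{1+\sigma t}}{\log t},&t>1.\end{cases}$$

Rearranging shows that $\sigma\le\phi_r(t)$ if and only if $r\le\theta(\sigma,t)$.

**Theorem 1.** *Let $0<r<1$. Let $X,Y\ge0$ be nonconstant, with correlation $\sigma>0$, and put*
$$t=\frac{\sqrt{\operatorname{Var}X\operatorname{Var}Y}}{EX\,EY}.$$

*(a) If $(X,Y)$ is $r$-balanced, then $\sigma\le\phi_r(t)$.*

*(b) **Tightness.** If $X,Y\in\{0,1\}$, $t\ge1$ and $\sigma\le\phi_r(t)$, then $(X,Y)$ is $r$-balanced.*

*(c) The function $\phi_r$ is strictly decreasing on $[1,\infty)$. The function $t\phi_r(t)$ is concave and nondecreasing on $[0,\infty)$.*

**Proof:** See Appendix A. $\square$

Complementing both bits replaces $t$ by $1/t$, so the theorem covers every positively correlated pair of bits. For equal biases, part (b) follows from Oleszkiewicz [12]. The general formula arises in the supermajority analysis of Ahle and Knudsen [8], who use the case of equal biases. We know of no earlier proof for unequal biases, which is the case needed for the threshold $c=1/2$.

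## 3 Data-Dependent Locality Sensitive Hashing

Fix $S_0,c\in(0,1)$ and write $s=cS_0$. Let $\mathcal S(x,y)$ be the cosine similarity. Queries come from a class $\mathcal Q$ and data from a class $\mathcal P$. Each class consists of the nonzero binary, nonnegative, or real vectors. The first two classes are called **restricted**.

In the **$c$-NN problem**, we must return a data point of similarity at least $s$ to the query whenever one of similarity at least $S_0$ exists.

**Definition.** A *scheme* with parameters $p_1,p_2\in(0,1)$ is given a dimension $D$ and a finitely supported distribution $\mu$ on $\mathcal P\cap\mathbb R^D$. It produces a random pair of hash functions $(g,h)$ such that, for every query $x$:

- $\Pr[g(x)=h(y)]\ge p_1$ for every $y\in\mathcal P$ with $\mathcal S(x,y)\ge S_0$;
- $\Pr_{g,h,\;y\sim\mu}[g(x)=h(y)]\le p_2+2\mu\{y:\mathcal S(x,y)>s\}$.

The parameters may not depend on $D$ or $\mu$. Let $\rho^*$ be the infimum of $\log p_1/\log p_2$ over all schemes.

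This relaxes the definition of Jayaram, Waingarten and Zhang [11], and it includes every ordinary or asymmetric LSH whose parameters do not depend on $D$.

### 3.1 Two Reference Exponents

The MinHash exponent for binary vectors [1] and the optimal exponent for arbitrary vectors [5, 6] are

$$\rho_{\rm MH}=\frac{\log S_0^2}{\log\frac{s}{2-s}},\qquad \rho_0=\frac{1-\sigma_0}{1+\sigma_0},\quad\text{where }\sigma_0=\frac{S_0-s}{1-s}.$$

### 3.2 Reduction to Independent Coordinates

A **profile** is a finite list of finitely valued pairs $(X_j,Y_j)$ with weights $\lambda_j>0$. It describes a random query and its planted neighbor. Their coordinates are independent, and a share proportional to $\lambda_j$ is distributed as $(X_j,Y_j)$. The **near cosine** and **background cosine** of the profile are

$$\frac{\sum\lambda_jE[X_jY_j]}{M}\quad\text{and}\quad\frac{\sum\lambda_jEX_j\,EY_j}{M},\qquad M=\sqrt{\textstyle\sum\lambda_jEX_j^2\cdot\sum\lambda_jEY_j^2}>0.$$

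A profile is *admissible* if its values are allowed by $\mathcal Q$ and $\mathcal P$. It is $(\alpha,\beta)$-hypercontractive if all its pairs are. Let $\Lambda(S,s)$ be the supremum of $\alpha+\beta-1$ over admissible $(\alpha,\beta)$-hypercontractive profiles with near cosine at least $S$ and background cosine at most $s$.

**Theorem 2.** *For every sufficiently small $\varepsilon>0$:*

*(a) $\rho^*\ge\Lambda(S_0+\varepsilon,s-\varepsilon)$.*

*(b) If each of $\mathcal Q,\mathcal P$ is the nonnegative or the real class, then $\rho^*\le\Lambda(S_0-\varepsilon,s+\varepsilon)$. For every $\rho$ above this value, $c$-NN can be solved on a real RAM with success probability $0.9$, space and expected preprocessing time $O(Dn^{1+\rho})$, and expected query time $O(Dn^\rho)$.*

**Proof:** See Appendix B. $\square$

Since $\Lambda$ is monotone, the two bounds meet as $\varepsilon\to0$ at all but countably many points of each line $S_0+s=\text{const}$. For nonnegative and real classes, the construction is therefore optimal at almost all thresholds.

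## 4 Theoretical Comparisons

Call the problem **two-sided** if both classes are restricted, and **one-sided** if exactly one is. In the two-sided case put

$$\rho_1=\theta\Big(\sigma_0,\frac{1-s}{s}\Big). \tag{3}$$

In the one-sided case put

$$\rho_1=\max_v\ \theta(\sigma(v),t(v)),\qquad \sigma(v)=\frac{S_0-s}{\sqrt{(1-v)(1-s^2/v)}},\qquad t(v)=\sigma(v)\frac{1-v}{v}. \tag{4}$$

The maximum is over the compact interval of $v\in(s^2,1)$ with $\sigma(v)\le1$. In both cases $\rho_1$ is positive and continuous in $(S_0,s)$.

**Theorem 3.** *In both the one-sided and the two-sided case,*

$$\rho_1\ \le\ \rho^*\ \le\ \rho_2:=\rho_0-\frac{(\rho_0-\rho_1)^2}{\rho_0(1-\rho_1^2)}.$$

*The data structure of Theorem 2 exists for every $\rho>\rho_2$.*

**Corollary 1.** *In the one-sided case, $\rho^*=\rho_0$ if $c\ge1/2$, and $\rho^*<\rho_0$ otherwise.*

**Corollary 2.** *In the two-sided case, $\rho^*=\rho_0$ if $cS_0\ge1/2$, and $\rho^*<\rho_0$ otherwise.*

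**Proof of the corollaries:** By Theorem 1(c), for $0<\sigma<1$ we have $\theta(\sigma,t)\le\frac{1-\sigma}{1+\sigma}$, with equality exactly when $t\le1$. So (3) is at most $\rho_0$, with equality exactly when $s\ge1/2$.

In (4), $\sigma(v)$ has its unique minimum $\sigma_0$ at $v=s$, and $t(s)=(1-c)/c$. So (4) is at most $\rho_0$, with equality exactly when $c\ge1/2$. $\square$

We will also use the equivalent form

$$\rho_2=\rho_1\,\frac{2-\rho_1(\rho_0+1/\rho_0)}{1-\rho_1^2}. \tag{5}$$

Together with $\rho_1\le\rho_0$, it gives $\rho_1\le\rho_2\le 2\rho_1/(1+\rho_1)$.

The next two subsections prove Theorem 3. Exchanging $\mathcal Q$ and $\mathcal P$ leaves $\Lambda$ unchanged, so in the one-sided case we take the data to be the restricted side.

### 4.1 Hard Instances

We exhibit $\rho_1$-balanced profiles with cosines exactly $S_0$ and $s$ that are binary on each restricted side. This proves $\Lambda\ge\rho_1$ at all thresholds. Theorem 2(a) and continuity then give $\rho^*\ge\rho_1$. The first two instances are known [6, 8].

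**Either case, $s\ge1/2$.** Take two unbiased bits with correlation $\sigma_0$. Mix in the constant pair $(1,1)$ until the background cosine equals $s$. The near cosine is then $s+\sigma_0(1-s)=S_0$. By Theorem 1(b), the profile is $\rho_0$-balanced.

**Two-sided, $s<1/2$.** Take two bits of mean $s$ and correlation $\sigma_0$. Here $t=(1-s)/s$, and Theorem 1(b) gives (3).

**One-sided, $s<1/2\le c$.** Take bits $B,Y$ with

$$EY=s,\qquad EB=1-s,\qquad \Pr[B=0,Y=1]=s(2s-S_0).$$

The last number is nonnegative precisely because $c\ge1/2$, and the other three probabilities are positive. The correlation is $\sigma_0$. The opposite biases give $t=1$, so the pair is $\rho_0$-balanced however small $s$ is.

Let the query coordinate be $X=B-(1-2s)$. Then $EX=EX^2=s$ and $E[XY]=sS_0$, so the cosines are $S_0$ and $s$.

**One-sided, $c<1/2$.** Let $v$ attain (4). The function
$$t(v)^2=\frac{(S_0-s)^2(1-v)}{v(v-s^2)}$$
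is decreasing and exceeds 1 at $v=s$, while $\sigma(v)$ increases for $v>s$. If $t(v)<1$, a slightly smaller $v$ would give a larger value in (4). Hence $t(v)\ge1$.

Take bits $Y\le B$ with $EY=v$ and $EB=u$, where $\frac{1-u}{u}=\sigma(v)^2\frac{1-v}{v}$. Their correlation is $\sigma(v)$ and their parameter $t$ is $t(v)$, so they are $\rho_1$-balanced.

Let $X$ be the increasing affine function of $B$ with $EX=s/\sqrt v$ and $EX^2=1$. The background cosine is $s$. The near cosine is $s+\sigma(v)\sqrt{(1-v)(1-s^2/v)}=S_0$.

### 4.2 Worst Case Gap Analysis

We prove $\Lambda\le\rho_2$ at all thresholds when each restricted class is the nonnegative class. Theorem 2(b) and continuity then give the upper bound, which also covers binary inputs.

Take an $(\alpha,\beta)$-hypercontractive profile counted by $\Lambda(S_0,s)$. Put $\rho=\alpha+\beta-1$ and $\delta=|\alpha-\beta|$. We may assume $\rho>\rho_1$. Below, $\sum$ denotes the $\lambda$-weighted sum over the pairs.

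Rescale so that $\sum EX^2=\sum EY^2=1$. Mixing in the pair $(1,1)$ moves both cosines toward 1, so we may assume $\sum EX\,EY=s$. Then

$$\sum\operatorname{Cov}(X,Y)\ge S_0-s,\qquad \sum\sqrt{\operatorname{Var}X\operatorname{Var}Y}\le1-s. \tag{6}$$

The second inequality follows from $EX\,EY+\sqrt{\operatorname{Var}X\operatorname{Var}Y}\le\frac12(EX^2+EY^2)$.

**Step 1: bounding $\delta$.** By (2) and (6),
$$\sigma_0^2\le\frac{(1-\rho)^2-\delta^2}{(1+\rho)^2-\delta^2}.$$
In particular $\rho<1$. Rearranging gives

$$\delta^2\le1+\rho^2-\rho(\rho_0+1/\rho_0). \tag{7}$$

**Step 2: passing to equal exponents.** Average $(\alpha,\beta)$, with weight $1/(1+\delta)$, with $(0,1)$ if $\alpha\ge\beta$ and with $(1,0)$ otherwise. This shows that the profile is $r$-balanced for $r=\rho/(1+\delta)$. We claim that $r\le\rho_1$.

For any $r$-balanced profile of nonnegative pairs, Theorem 1(a), Theorem 1(c) and Jensen's inequality give

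$$\sum\operatorname{Cov}\le b\,\phi_r(b/a)\quad\text{whenever}\quad a=\sum EX\,EY>0,\quad b\ge\sum\sqrt{\operatorname{Var}X\operatorname{Var}Y}. \tag{8}$$

Pairs with $EX\,EY=0$ contribute zero to all three sums.

In the two-sided case, take $a=s$ and $b=1-s$. Then $\sigma_0\le\phi_r(\frac{1-s}s)$, which is the claim.

In the one-sided case, let $Z=E[Y\mid X]$. This variable is nonnegative even though $X$ need not be. Put $v=\sum(EY)^2$, so that $\sum\operatorname{Var}Y=1-v>0$, and define $\sigma\in[0,1]$ by $\sum\operatorname{Var}Z=\sigma^2(1-v)$.

Cauchy–Schwarz gives $\sum(EX)^2\ge s^2/v$. Since $\operatorname{Cov}(X,Y)=\operatorname{Cov}(X,Z)$, it also gives

$$S_0-s\le\sqrt{1-s^2/v}\cdot\sigma\sqrt{1-v}.$$

Thus $v\in(s^2,1)$ and $\sigma(v)\le\sigma$.

Now apply (8) to the pairs $(Z,Y)$, with $a=v$ and $b=\sigma(1-v)$. Because $\operatorname{Cov}(Z,Y)=\operatorname{Var}Z$, we get

$$\sigma(v)\le\sigma\le\phi_r\Big(\sigma\frac{1-v}v\Big)\le\phi_r(t(v)).$$

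Hence $r\le\theta(\sigma(v),t(v))\le\rho_1$.

**Step 3: combining the bounds.** Step 2 gives $\delta\ge\rho/\rho_1-1>0$. Substitute this into (7) and divide by $\rho$:
$$\rho\,(\rho_1^{-2}-1)\le 2/\rho_1-\rho_0-1/\rho_0.$$
By (5), this says $\rho\le\rho_2$. Theorem 3 follows. $\square$

### 4.3 MinHash When Far Points Are Nearly Orthogonal

The upper bound of Theorem 3 is asymptotically tight in the two-sided case as $c\to0$, and it then agrees with MinHash.

**Theorem 4.** *In the two-sided case with $S_0$ fixed, $\rho^*/\rho_{\rm MH}\to1$ as $c\to0$.*

**Proof:** By (3), $\rho_1\sim\log S_0/\log s$. Hence $\rho^*\le2\rho_1\sim\rho_{\rm MH}$.

For the lower bound, fix $b\in(S_0^2,1)$, $p>1$ and $K_0\ge2$ such that $b':=(b+1/K_0)(2/b)^{1/p}<1$. We can make $b'$ arbitrarily close to $S_0^2$.

Take bits $X\le Y$ with $EY=s$ and $EX=bs$. Their near cosine is $\sqrt b>S_0$, and their background cosine is $s\sqrt b<s$. Put $\rho=\log b'/\log s$ and $1/q=1/p-\rho$, so that $q\downarrow p$ as $s\to0$. By Theorem 2(a), it suffices to prove $(1/p,\,1-1/q)$-hypercontractivity for small $s$.

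By Hölder's inequality, this follows from $\|E[f(X)\mid Y]\|_q\le\|f(X)\|_p$ for $f\ge0$. By scaling and continuity, take $f(0)=1$ and $f(1)=K$. We must show

$$1+s\big((1-b+bK)^q-1\big)\le\big(1+bs(K^p-1)\big)^{q/p}. \tag{9}$$

For $K\ge K_0$, the left side is at most $1+s(b+1/K_0)^qK^q$. The right side is at least $1+(bs/2)^{q/p}K^q$. These two bounds are equal because $s^\rho=b'$.

For $K\le K_0$, Bernoulli's inequality reduces (9) to
$$\Delta_q(K):=b\,\frac{K^p-1}{p}-\frac{(1-b+bK)^q-1}{q}\ge0.$$
For every $q$ we have $\Delta_q(1)=\Delta_q'(1)=0$. Also $\Delta_p''(1)=(p-1)b(1-b)>0$, and $\Delta_p(K)>0$ for $K\ne1$ by strict convexity. Therefore $\Delta_q\ge0$ on $[0,K_0]$ once $q$ is close enough to $p$. $\square$

## 5 Numerical Comparisons

The table evaluates the formulas above, and lower is better. The last two columns give $[\rho_1,\rho_2]$, rounded outward, with the maximum in (4) evaluated numerically. The MinHash column applies only when both sides are binary.

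| $S_0$ | $cS_0$ | SimHash | MinHash | $\rho_0$ | One-sided | Two-sided |
|---|---|---|---|---|---|---|
| 0.8 | 0.1 | 0.363 | 0.152 | 0.125 | [0.101, 0.121] | [0.091, 0.116] |
| 0.8 | 0.01 | 0.334 | 0.084 | 0.112 | [0.069, 0.096] | [0.048, 0.076] |
| 0.5 | 0.05 | 0.613 | 0.378 | 0.357 | [0.317, 0.353] | [0.226, 0.307] |

In each row, the guarantee for all nonnegative vectors is better than both $\rho_0$ and the MinHash guarantee for binary vectors.

## 6 Conclusion

Binary inputs make cosine hashing easier in exactly the same parameter ranges as nonnegative inputs. With one side restricted the range is $c<1/2$, and with both sides restricted it is $cS_0<1/2$. In particular, when both thresholds are at least $1/2$, the advantage of MinHash found in [1] reflects a weakness of SimHash, since binary data are then as hard as arbitrary data.

The results have three limitations. The lower bounds concern hashing, not all data structures. Below the thresholds we have a variational description and explicit bounds for $\rho^*$, but no closed form. Finally, the constants in the data structure come from a compactness argument, and we make no claim about its practical speed.

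## Appendix A. Proof of Theorem 1

**Part (a).** For $t\le1$ this is (2). Let $t>1$, $m=(1+r)/2$ and $K=t^{2m}$. Rescale $X$ and $Y$ so that $EX=EX^2=u$ and $EY=EY^2=v$. Then $u,v\in(0,1)$ and

$$t^2=\frac{(1-u)(1-v)}{uv},\qquad E[XY]=uv(1+\sigma t).$$

Let $f(x)=(1+(K-1)x)^{1/m}$. Since $1<1/m<2$, we have $f'''\le0$ on $[0,\infty)$. Let $Q$ be the quadratic that matches $f(0)$, $f(1)$ and $f'(1)$. For $x\ge0$, the interpolation remainder is
$$f(x)-Q(x)=f'''(\xi)\,x(x-1)^2/6\le0.$$
The first two moments of $X$ are those of a bit of mean $u$. Therefore

$$Ef(X)\le EQ(X)=1-u+ut^2=\frac{1-u}{v}.$$

Likewise $Ef(Y)\le(1-v)/u$. Now (1), with $g=f$, gives

$$1+(K-1)(u+v)+(K-1)^2uv(1+\sigma t)\le K.$$

Since $1-u-v=uv(t^2-1)$, this says $1+\sigma t\le(t^2-1)/(K-1)$. That is $\sigma\le\phi_r(t)$.

**Part (b).** By convexity of the set of valid exponents, it suffices to treat $r=\theta(\sigma,t)$. Put $m=(1+r)/2$, $u=EX$, $v=EY$ and $P_{ij}=\Pr[X=i,Y=j]$. By continuity, we may assume that $t>1$ and that all $P_{ij}>0$. The choice of $r$ gives

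$$\ell:=\log\frac{P_{00}}{P_{11}}=\log\frac{t^2+\sigma t}{1+\sigma t}=m\log t^2>0.$$

We must show that

$$F(a,b)=\log Ee^{aX+bY}-m\log Ee^{aX/m}-m\log Ee^{bY/m}\le0\quad\text{on }\mathbb R^2.$$

*A symmetry.* Direct substitution gives

$$Ee^{(\ell-b)X+(\ell-a)Y}=e^{\ell-a-b}\,Ee^{aX+bY},$$
$$Ee^{(\ell-b)X/m}=\tfrac{1-u}{v}e^{-b/m}Ee^{bY/m},\qquad Ee^{(\ell-a)Y/m}=\tfrac{1-v}{u}e^{-a/m}Ee^{aX/m}.$$

Hence $F(\ell-b,\ell-a)=F(a,b)$. The origin is a critical point with value 0, so $(\ell,\ell)$ is one too.

*Reduction to one variable.* The derivative $\partial_aF$ is the difference of two tilted probabilities of the event $X=1$. Comparing their log-odds shows that it has the sign of $A(b)-a$, where

$$A(b)=\frac m{1-m}\log\frac{(1-u)(P_{10}+P_{11}e^b)}{u(P_{00}+P_{01}e^b)}.$$

Likewise $\partial_bF$ has the sign of $B(a)-b$, where $B$ is defined by exchanging $X$ and $Y$. Both $A$ and $B$ are bounded. They are increasing because $P_{00}P_{11}>P_{01}P_{10}$.

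Put $G(a)=\max_bF(a,b)=F(a,B(a))$ and $T=A\circ B$. Then $G'(a)$ has the sign of $T(a)-a$. We know that $0$ and $\ell$ are fixed points of $T$ and that $G(0)=G(\ell)=0$. Rolle's theorem gives a third fixed point between them.

*Counting fixed points.* We use the negative Schwarzian derivative, a standard tool in one-dimensional dynamics [13]. For $h'>0$ it is $\mathsf Sh=-2\sqrt{h'}\,(1/\sqrt{h'})''$, and it satisfies
$$\mathsf S(A\circ B)=(\mathsf SA\circ B)\,B'^2+\mathsf SB.$$

Differentiation shows that $1/A'(b)=c_1e^b+c_0+c_2e^{-b}$ with positive constants. The logarithm of this function has positive second derivative, so $(1/\sqrt{A'})''>0$ and $\mathsf SA<0$. The same holds for $B$, and therefore for $T$.

Thus $1/\sqrt{T'}$ is strictly convex, and $T'=1$ has at most two solutions. By Rolle's theorem, a solution lies strictly between any two fixed points. So $T$ has exactly three fixed points, and $T'\ne1$ at each of them.

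Since $T$ is bounded, the signs of $T(a)-a$ are $+,-,+,-$ from left to right. The maximum of $G$ is therefore attained at $0$ or $\ell$, and it equals 0.

**Part (c).** For $t=e^L>1$ we have $\phi_r=\sinh(aL)/\sinh(bL)$, with $a=(1-r)/2$ and $b=(1+r)/2$. Let primes denote $d/dL$. Then $\phi_r'=-y\phi_r$, where $y=b\coth bL-a\coth aL$. Since

$$y'=\frac{a^2}{\sinh^2aL}-\frac{b^2}{\sinh^2bL}>0,$$

$y$ increases from 0 to $r$. So $\phi_r$ is strictly decreasing for $t>1$, and $t\phi_r(t)$ is continuously differentiable at $t=1$. Its second derivative in $t$ is $\phi_r\cdot(y^2-y-y')/t<0$ for $t>1$, and zero for $t<1$. Finally, a nonnegative concave function on $[0,\infty)$ is nondecreasing. $\square$

## Appendix B. Proof of Theorem 2

Part (a) follows the usual lower bound argument for random instances [6, 9, 15]. Part (b) first replaces real vectors by strings over a fixed alphabet without losing nonnegativity. It then combines type-based filters [8, 9] with recursive clustering in the manner of [5], using an entropy potential as in correlation rounding [16].

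### B.1 The Lower Bound

Take a profile counted by $\Lambda(S_0+\varepsilon,s-\varepsilon)$, with $\rho=\alpha+\beta-1>0$. Draw $(x,y)$ in dimension $D\to\infty$ with independent coordinates as the profile prescribes. Let $\mu$ be the law of $y$. Zero vectors have probability $o(1)$ and affect only the error terms.

For fixed $(g,h)$, let $a_i=\Pr[g(x)=i]$ and $b_i=\Pr[h(y)=i]$. By (1) for the product distribution and Hölder's inequality,

$$\Pr[g(x)=h(y)]\le\sum_ia_i^\alpha b_i^\beta=\sum_ia_i^{1-\beta}b_i^{1-\alpha}(a_ib_i)^\rho\le\Big(\sum_ia_ib_i\Big)^\rho.$$

By the law of large numbers, with probability $1-o(1)$ we have $\mathcal S(x,y)\ge S_0$, and $\mathcal S(x,y')\le s$ for an independent $y'\sim\mu$. Averaging over $(g,h)$ and using Jensen's inequality gives $p_1-o(1)\le(p_2+o(1))^\rho$. Hence $\log p_1/\log p_2\ge\rho$.

### B.2 MinHash as an Embedding That Preserves Nonnegativity

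Gaussian projections destroy nonnegativity. We use instead the minimum *value* in weighted minwise sampling [14].

**Lemma 1.** *For every $\xi>0$ there is a finite set $\Sigma\subset\mathbb R$ with the following property. In every dimension there is a random map $\Phi$ from unit vectors to $\Sigma$ such that $\Phi(x)\ge0$ whenever $x\ge0$, and $|E\,\Phi(x)\Phi(y)-\langle x,y\rangle|\le\xi$ for all unit $x,y$.*

**Proof:** Let $e_1,\dots,e_D$ be independent exponential variables of mean 1. Put $\psi(z)=z/\sqrt{2W}$ if $A\le|z|\le Ae^W$, and $\psi(z)=0$ otherwise. Define $\Phi(x)=\psi(x_i/\sqrt{e_i})$, where $i$ minimizes $e_i/x_i^2$.

Let $R=\sum_i\psi(x_i/\sqrt{e_i})\,\psi(y_i/\sqrt{e_i})$. Let $J$ count the indices with $\max(|x_i|,|y_i|)\ge A\sqrt{e_i}$. If $J\le1$, then $\Phi(x)\Phi(y)=R$. In every case,
$$|\Phi(x)\Phi(y)-R|\le2J(J-1)\|\psi\|_\infty^2.$$
By independence, $E[J(J-1)]\le(EJ)^2\le4/A^4$. So the expected difference is at most $4e^{2W}/(WA^2)$.

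If $x_iy_i\ne0$, the $i$th term of $R$ equals $x_iy_i/(2We_i)$ on an interval of values of $e_i$, and vanishes elsewhere. This interval lies in $[0,A^{-2}]$ and has logarithmic length $2\big(W-\big|\log|x_i/y_i|\big|\big)_+$. The density of $e_i$ there lies in $[1-A^{-2},1]$. Using $\big|ab\log|a/b|\big|\le(a^2+b^2)/2$, we obtain
$$|ER-\langle x,y\rangle|\le1/W+A^{-2}.$$

Choose $W$ large and then $A$ large. Finally, round the bounded variable $\Phi$ toward zero on a fine grid. None of these choices depends on $D$. $\square$

Map each normalized vector to a string in $\Sigma^N$ using $N$ independent copies of $\Phi$. A restricted side uses only the nonnegative letters. Call a string **valid** if its mean square lies in $[1/2,2]$.

Fix $\xi$ small enough in terms of $\varepsilon$. By Chebyshev's inequality, for any two vectors, with probability at least $1-\gamma$ both strings are valid and their cosine is within $\varepsilon/2$ of the original cosine. Here $\gamma\to0$ as $N\to\infty$, uniformly in $D$ and in the vectors.

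To **reject** a query or a data string means to give it a hash value that the other side never uses. We reject invalid strings. A pair of valid strings is **near** if its cosine is at least $S_0-\varepsilon$, and **far** if it is at most $s+\varepsilon/2$.

Fix $\rho>\Lambda(S_0-\varepsilon,s+\varepsilon)$. We may assume $\rho<1$, since otherwise SimHash and a linear scan suffice.

### B.3 Hashing Pairs That Are Independent Within Blocks

Let $\Pi$ be a partition of the $N$ positions into blocks. Write $I(x;y\mid\Pi)$ for the mutual information of $x_i$ and $y_i$, given the block of a uniformly random position $i$. Define the entropy $H(y\mid\Pi)$ in the same way. Distances between laws are in $\ell_1$.

**Lemma 2.** *There is $\iota>0$ such that the following holds for every $K$, every sufficiently large $k$ depending on $K$, and every $N$. For each partition $\Pi$ with at most $K$ blocks, there is a random pair of hash functions under which:*

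- *near pairs collide with probability at least $e^{-\rho k}$;*
- *far pairs with $I(x;y\mid\Pi)\le\iota$ collide with probability at most $e^{-k}$.*

**Proof:** A pair of strings defines a profile, consisting of its empirical laws on the blocks, weighted by block size. View this profile as a probability measure on the simplex of laws of admissible letter pairs.

Let $\mathcal M$ be the set of all probability measures on that simplex with both mean squares in $[1/2,2]$, near cosine at least $S_0-\varepsilon$, and background cosine at most $s+\varepsilon$. This set is weakly compact.

*Step 1: laws that witness the failure of (1).* Fix $\lambda\in\mathcal M$. By Carathéodory's theorem, finitely many laws in its support form a profile with the same mean squares and cosines. So for each $(\alpha,\beta)$ on the segment from $(1,\rho)$ to $(\rho,1)$, one of these laws $P$ violates (1).

Normalize the violating functions so that $Ef=Eg=1$, and let $Q\propto f^\alpha g^\beta P$. The normalizing constant exceeds 1. Gibbs' inequality gives $E_Q\log f\le{\rm KL}(Q_X\|P_X)$, and similarly for $g$. Therefore

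$${\rm KL}(Q\|P)<\alpha\,{\rm KL}(Q_X\|P_X)+\beta\,{\rm KL}(Q_Y\|P_Y).$$

For each such $(P,Q)$, record the right side minus the left side at the two ends of the segment. This gives a set of points in $\mathbb R^2$. Every nonzero linear functional with nonnegative coefficients is positive somewhere on this set. By separation, its convex hull meets the open positive quadrant.

We thus have finitely many pairs $(P_l,Q_l)$ and weights $\omega_l>0$ for which the weighted sums $d_{XY},d_X,d_Y$ of the three divergences satisfy
$$0\le d_{XY}-\min(d_X,d_Y)<\rho\max(d_X,d_Y).$$
Rescale the weights so that

$$d_{XY}-\min(d_X,d_Y)<\rho,\qquad\max(d_X,d_Y)>1. \tag{10}$$

*Step 2: filters.* Suppose we are given nonempty sets of positions $G_l$. A filter samples $\lceil\omega_lk\rceil$ positions from each $G_l$, with replacement. Round $Q_l$ to an empirical law of that sample size without enlarging its support.

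The filter accepts $x$ if, for every $l$, the sampled letters of $x$ have the first marginal of this rounded law as their empirical law. It accepts $y$ by the same rule with the second marginal. Hash a string to the index of the first accepting filter in an independent sequence, and reject it if no filter can accept it. The collision probability is then $\Pr[\text{both accepted}]/\Pr[\text{at least one accepted}]$.

Let $\eta>0$ be small. The method of types gives the following estimates, up to factors $e^{O(\eta k)+o(k)}$.

- Suppose the law of $(x,y)$ on each $G_l$ is within $\eta$ of $P_l$. Then $x$ and $y$ are accepted with probabilities $e^{-kd_X}$ and $e^{-kd_Y}$. Both are accepted with probability at least $e^{-kd_{XY}}$.
- Suppose it is within $3\eta$ of $P_{l,X}\otimes P_{l,Y}$. Then the individual probabilities are the same. Both are accepted with probability at most $e^{-k(d_X+d_Y)}$.

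These estimates are uniform, because the events counted use only letters, or pairs of letters, of positive reference probability.

By (10), we can fix $\eta>0$ and $\rho'<\rho$ so that, for large $k$, the collision probability is at least $e^{-\rho'k}$ in the first situation and at most $e^{-k}$ in the second.

*Step 3: finitely many designs suffice.* Each $P_l$ lies in the support of $\lambda$. So for some $\zeta>0$, the measure $\lambda$ gives mass more than $\zeta$ to the open $\eta$-ball around each $P_l$. This is a weakly open condition.

Call $((P_l,Q_l,\omega_l)_l,\eta,\zeta)$ a *design*. By compactness, the conditions of finitely many designs cover $\mathcal M$. Choose $\iota$ so that $\sqrt{2\iota/\zeta}\le\eta$ for each of them, and so that $2\sqrt{2\iota}\max_{a\in\Sigma}a^2\le\varepsilon/4$.

*Step 4: the hash.* Choose uniformly among the following options. Their number is bounded by a function of $K$.

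**Option A** consists of a design and, for each $l$, a union of blocks $G_l$ with more than $\zeta N$ positions. Reject $x$ unless its law on every block of every $G_l$ is within $\eta$ of $P_{l,X}$. Treat $y$ likewise. Hash the remaining strings as in Step 2.

A near pair whose profile lies in $\mathcal M$ collides with probability at least $e^{-\rho'k}$ under some such option. Indeed, take a design that covers its profile, and let $G_l$ consist of the blocks whose joint law is within $\eta$ of $P_l$.

Now take any unrejected pair with $I(x;y\mid\Pi)\le\iota$. Its mutual information, averaged over the blocks of $G_l$, is at most $\iota/\zeta$. By Pinsker's inequality, its law on $G_l$ is within $2\eta+\sqrt{2\iota/\zeta}\le3\eta$ of $P_{l,X}\otimes P_{l,Y}$. So it collides with probability at most $e^{-k}$.

**Option B** handles near pairs whose background cosine exceeds $s+\varepsilon$. Scale strings to mean square 1, and let $\langle\cdot,\cdot\rangle$ be the average over positions. Let $\bar y$ be the block average of $y$, so that the background cosine is $\langle x,\bar y\rangle$.

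The option consists of a vector $\hat y$ that is constant on blocks, with values in a fixed bounded grid of spacing $\varepsilon/8$. Accept $y$ if $\|\bar y-\hat y\|_\infty\le\varepsilon/8$. Accept $x$ if $\langle x,\hat y\rangle>s+7\varepsilon/8$. Put all accepted strings in one bucket and reject the rest.

A pair with background cosine above $s+\varepsilon$ collides under some such option. Conversely, any colliding pair has background cosine above $s+3\varepsilon/4$. If also $I(x;y\mid\Pi)\le\iota$, then by Pinsker's inequality its cosine is within $\varepsilon/4$ of its background cosine. So the pair is not far.

The bound for far pairs thus holds under every option. For near pairs, the cost of guessing the option is absorbed by $e^{(\rho-\rho')k}$ when $k$ is large. $\square$

### B.4 Arbitrary Data

Let $\mu'$ be the image of $\mu$ under the embedding. Put $H=\lceil\log|\Sigma|/\iota\rceil$ and $K=|\Sigma|^H$. Take $k$ large, with $\tau=e^{-k}\le1/4$.

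We build a random tree. Each node holds a set $U$ of data strings and a partition $\Pi$. The root holds all valid data strings and the trivial partition.

At a node, start with $U_0=U$. While some query string $x$ satisfies

$$\mu'\{y\in U_0:I(x;y\mid\Pi)>\iota\}>\tau\mu'(U),$$

remove this set from $U_0$. Call it a *cluster*, and give it the partition obtained by refining $\Pi$ according to the letters of $x$. There are fewer than $1/\tau$ clusters. Then make one random choice:

- With probability $1/2$, hash $U_0$ by Lemma 2. Each bucket becomes a child with partition $\Pi$, and a query follows its own bucket.
- With probability $\tau/2$ for each cluster, make that cluster the only child. Every query follows it.
- With the remaining probability, create no child.

Stop after $T$ hashing steps. The hash value of a string is the leaf it reaches, and strings that drop out are rejected.

Each cluster step lowers $H(y\mid\Pi)$ by more than $\iota$ for every $y$ in the cluster. So a path contains at most $H$ cluster steps, and every partition has at most $K$ blocks. A near pair therefore collides with probability at least $(\tau/2)^H(e^{-\rho k}/2)^T$.

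Fix a valid query string $x$, and let $\nu$ be the $\mu'$-mass of valid strings that are not far from it. Let $M_j$ be the mass of the node that $x$ reaches at its $j$th hashing step, or zero if it has dropped out.

At a hashing step, the strings of $U_0$ with $I(x;y\mid\Pi)>\iota$ have mass at most $\tau\mu'(U)$. Every other far string follows $x$ with probability at most $\tau$. Thus $EM_{j+1}\le2\tau EM_j+\nu$, which gives $EM_T\le(2\tau)^T+2\nu$.

Choose $N$ last, so that $\gamma\le(2\tau)^T$. Averaged over the embedding, $\nu$ is at most $\gamma$ plus the $\mu$-mass of points with similarity above $s$ to the query. We obtain a scheme with

$$p_1=\tfrac12(\tau/2)^H(e^{-\rho k}/2)^T,\qquad p_2=3(2\tau)^T.$$

Letting $T\to\infty$ and then $k\to\infty$ gives $\log p_1/\log p_2\to\rho$. Hence $\rho^*\le\rho$.

### B.5 The Data Structure

For fixed parameters, $\Sigma^N$ has constant size. Each hash function is therefore the embedding followed by a lookup table of constant size. It takes $O(D)$ space and evaluation time, and it can be sampled for $n$ points in expected time $O(nD)$.

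As in [11], hash the dataset recursively, taking $\mu$ uniform on the points of the current bucket. Use depth $d=\lceil\log n/\log(1/(3p_2))\rceil$. At each node, the query tests $\lceil p_2^{-1}\log(1/p_2)\rceil$ random points and stops if one has similarity above $s$. At a leaf it tests all points.

If more than a $p_2$ fraction of a node's points have similarity above $s$, the query continues with probability at most $p_2$. Otherwise, the next bucket has expected relative size at most $3p_2$. So the query scans at most one leaf point in expectation.

One tree succeeds with probability at least $p_1^d$, and we use $O(p_1^{-d})$ independent trees. Since $p_2$ can be made arbitrarily small, the factor 3 changes the exponent by an arbitrarily small amount. Starting from an exponent strictly between $\Lambda(S_0-\varepsilon,s+\varepsilon)$ and $\rho$ absorbs this loss and the logarithmic factors. $\square$
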